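# Tracking Without a Learning Rate: A Holonomy Dichotomy for Generic Slowly Cycling Matrix Pencils Under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao's neural algorithm computes the first generalized eigenvector of a fixed matrix pencil without a learning rate. We ask whether it can also follow a moving pencil. We consider explicitly given real symmetric positive definite pencils, with simple largest eigenvalue, that traverse a smooth loop once every $N$ iterations, where $N$ is large. The answer depends on the sign of a geometric invariant $H$, which is nonzero for generic loops and changes sign when the loop is run backward. Suppose that the first matrix carries independent nondegenerate errors of any size between $e^{-o(N)}$ and $1/N$. Then, for almost every initial vector, the following holds with probability at least $1-e^{-cN}$. If $H<0$, the algorithm tracks for at least $e^{cN}$ iterations, and after a transient its squared errors in each cycle add up to $|H|/4$, within any prescribed tolerance. If $H>0$, tracking is lost after $H^{-1}\log N+O(1)$ cycles. With or without noise, $H>0$ also keeps the long-run mean error away from zero, however slow the motion. An explicit $2\times2$ pencil illustrates both outcomes.

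**Index Terms**—Edge of stability, generalized eigenvector, geometric phase, learning rate, tracking.

## I. Introduction

Adaptive beamforming and blind source separation both lead to the generalized eigenvalue problem
$$R_yw=\lambda R_xw,\tag{1}$$
where $R_y$ and $R_x$ are positive definite. The solution belonging to the largest eigenvalue is called the first generalized eigenvector.

Most adaptive and streaming algorithms for (1) require a learning rate [2]–[5]. Gao [1] removed it by means of the iteration
$$w\;\longmapsto\; w+\frac{R_x^{-1}R_yw}{w^TR_yw}-\frac{w}{w^TR_xw},\tag{2}$$
and analyzed its convergence for a fixed pencil. The increment in (2) is $R_x$-orthogonal to $w$. Hence $w^TR_xw$ never decreases, and its reciprocal acts as a hidden learning rate.

The same mechanism is known in normalized neural networks [6], and norm growth has been linked to a loss of adaptability [7]. When weight decay opposes this growth, it fixes the size of the angular step [8] and drives gradient descent to the edge of stability [9]. The averaged motion at that edge is described by central flows [10]–[12]. In a different field, it is known that an eigenvector of a non-Hermitian matrix can be amplified or attenuated when it is transported around a loop [13]–[15].

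The convergence analyses in [1]–[5] concern a fixed pencil, whereas adaptive algorithms are used because the environment changes. Can (2) keep tracking? The growth of the norm suggests that it must eventually freeze. However, when $R_x$ moves, so does the metric in which that norm is measured. We show that the hidden learning rate then acquires the geometric factor of [13] in every cycle. This factor acts as weight decay for one orientation of the loop and as weight growth for the other. To our knowledge, this link and the resulting tracking criterion are new.

The contributions are as follows. They concern real positive definite loops with a simple largest eigenvalue and a large period $N$.

1) We identify the holonomy $H$ that governs the weight norm, and show that it is generically nonzero.

2) If the eigenvector moves but one of the two matrices is constant, we prove that the noise-free algorithm always freezes.

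3) For $H<0$, small random errors in $R_y$, and almost every initial vector, we prove tracking for an exponentially long time with high probability. The limiting squared error per cycle is $|H|/4$.

4) For $H>0$, under the same conditions, we find the lifetime up to a bounded number of cycles. We also prove long-run failure from every initial vector, with or without noise.

Section II gives the model. Section III derives basic estimates, and Section IV determines the evolution of the weight norm. Section V proves the tracking results. Section VI gives an example, and Section VII concludes.

## II. Preliminaries and Tracking Model

### A. Notations

Write $A=R_y$ and $B=R_x$. A *loop* is a pair $A(t),B(t)$ of $C^1$, 1-periodic, real symmetric positive definite $n\times n$ matrices, $n\ge2$, whose generalized eigenvalues satisfy
$$\lambda_1(t)>\lambda_2(t)\ge\dots\ge\lambda_n(t)>0 .$$
The eigenvectors $v_i(t)$ are $B(t)$-orthonormal. We choose $v=v_1$ to be $C^1$, so that $v(t+1)=\pm v(t)$. Put
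$$\|w\|_t^2=w^TB(t)w,\qquad \delta=\min_t\Big(1-\frac{\lambda_2}{\lambda_1}\Big),\qquad b(t)=\log\frac{\lambda_1(t)-\lambda_n(t)}{2\lambda_1(t)} .$$
The function $b$ is Lipschitz and periodic. The direction error is the sine of the angle between $w$ and $v(t)$ in the metric $B(t)$:
$$d(w,t)=\frac{\|w-(v^TBw)v\|_t}{\|w\|_t}.\tag{3}$$
It is uniformly Lipschitz in $t$ and in the direction of $w$.

The positive constants $c,C$ may change from line to line, but never depend on the iteration index or on $N$. Throughout, $N$ is sufficiently large.

### B. Learning Algorithm

Let $\varepsilon=1/N$ and $t_k=k\varepsilon$. At step $k$ the algorithm receives
$$A_k=A(t_k)+\sigma E_k,\qquad B_k=B(t_k),\tag{4}$$
where $E_k$ is symmetric, $\|E_k\|\le1$ and $0\le\sigma\le\varepsilon$. Starting from $w_0\ne0$, it applies (2):
$$w_{k+1}=w_k+g_k,\qquad g_k=\frac{B_k^{-1}A_kw_k}{w_k^TA_kw_k}-\frac{w_k}{w_k^TB_kw_k}.\tag{5}$$
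Since $w_k^TB_kg_k=0$, the iterates never vanish. Define
$$s_k=\|w_k\|_{t_k}^2,\qquad d_k=d(w_k,t_k),\qquad p_k=\log\big(1+\|g_k\|_{t_k}^2/s_k\big)\ge0 .$$
Some results use the following condition.

*Condition R:* The $E_k$ are independent, with a common fixed law that has a bounded density on the space of symmetric matrices. Moreover, $\sigma=\sigma(N)>0$ and $\log(1/\sigma)=o(N)$.

For instance, $\sigma=N^{-100}$ and $\sigma=e^{-\sqrt N}$ are allowed.

### C. Holonomy of a Loop

Define
$$h(t)=\int_0^tv^T\dot Bv\,dr=-2\int_0^tv^TB\dot v\,dr,\qquad H=h(1).\tag{6}$$
The integrals agree because $v^TBv=1$. Clearly $h(t+1)=h(t)+H$. If $w(t)$ stays parallel to $v(t)$ and moves $B$-orthogonally to itself, then $\|w(t)\|_t^2=e^{h(t)}\|w(0)\|_0^2$. Thus $e^H$ is the geometric amplification factor [13], [15] of the matrix $B^{-1}A$.

**Theorem 1:** Reversing a loop changes $H$ into $-H$. If $A$, $B$ or the line $\mathbb Rv(t)$ is constant, then $H=0$. The loops with $H\ne0$ form an open dense set in the $C^1$ topology.

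*Proof:* The reversal rule and the case of constant $B$ follow from (6). If $A$ is constant, the identity $\dot\lambda_1=v^T(\dot A-\lambda_1\dot B)v$ gives $\dot h=-\dot\lambda_1/\lambda_1$. If the line is spanned by a fixed $w$, then $\dot h$ is the derivative of $\log\|w\|_t^2$. In both cases $H=0$.

Openness follows from the continuity of $H$. For density, we may assume that the loop is $C^\infty$. After conjugating by a small periodic rotation, we may also assume that its eigenline moves. Then $\xi=\dot v-(v^TB\dot v)v$ is not identically zero. Let $D=B(v\xi^T+\xi v^T)B$, which is periodic and satisfies $v^TDv=0$. For small $x$, the loop $(A+x\lambda_1D,\,B+xD)$ has the same normalized first eigenvector $v$. By (6), its holonomy is $H-2x\int_0^1\|\xi\|_t^2\,dt$, which vanishes for at most one $x$. ■

## III. Basic Properties of the Iteration

At step $k$, write $w_k/\sqrt{s_k}=\sum_iu_iv_i(t_k)$, so that $d_k^2=\sum_{i\ge2}u_i^2$. Put
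$$q_i=\frac{1-\lambda_i/\lambda_1}{s_k},\qquad \omega_k=d_k^4+\varepsilon d_k+\varepsilon^2 .$$
In this section, constants depend only on the loop.

**Lemma 1:** For every $k$,
$$\|g_k\|_{t_k}/\sqrt{s_k}\le C(d_k+\varepsilon)/s_k,\tag{7}$$
$$\log s_{k+1}-\log s_k=h(t_{k+1})-h(t_k)+p_k+O(\varepsilon d_{k+1}+\varepsilon^2).\tag{8}$$
If $s_k\ge1$ and $d_k\le1/2$, then
$$d_{k+1}\le(1-c/s_k)d_k+C\varepsilon.\tag{9}$$
If $\log s_k\ge\min b-1$, then
$$p_k=\sum_{i\ge2}q_i^2u_i^2+O(\omega_k),\tag{10}$$
$$d_{k+1}^2=\sum_{i\ge2}(1-q_i)^2u_i^2+O(\omega_k).\tag{11}$$

*Proof:* Let $\rho=\sum_i\lambda_iu_i^2$. Then $\rho\ge\lambda_n$, $\rho=\lambda_1-O(d_k^2)$, and
$$\frac{g_k}{\sqrt{s_k}}=\frac1{s_k}\sum_i\Big(\frac{\lambda_i}{\rho}-1\Big)u_iv_i+O\Big(\frac{\sigma}{s_k}\Big).\tag{12}$$
This gives (7).

Orthogonality gives $\|w_{k+1}\|_{t_k}^2=s_ke^{p_k}$. For fixed $w$, we have
$$\partial_t\log\|w\|_t^2=\frac{w^T\dot Bw}{w^TBw}=\dot h(t)+O(d(w,t)).$$
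Integrating over $[t_k,t_{k+1}]$ with $w=w_{k+1}$ proves (8).

For (9), first take $\sigma=0$ and keep the pencil fixed. When $s_k\ge1$, the step multiplies $u_i/u_1$, $i\ge2$, by
$$\frac{\lambda_i+(s_k-1)\rho}{\lambda_1+(s_k-1)\rho}\in\Big(0,\,1-\frac{\delta}{s_k}\Big].$$
Hence $\tau_k=d_k^2/(1-d_k^2)$ satisfies
$$\tau_{k+1}\le(1-\delta/s_k)\tau_k.\tag{13}$$
For $d_k\le1/2$, this yields $d_{k+1}^2\le(1-3\delta/(4s_k))d_k^2$. Restoring the perturbation and the motion changes $d_{k+1}$ by $O(\varepsilon)$.

Finally, when $s_k$ is bounded below, the coefficient of $v_i$ in (12) is $-q_iu_i+O(d_k^3+\varepsilon)$ for $i\ge2$, and that of $v_1$ is $O(d_k^2+\varepsilon)$. This proves (10). It also proves (11) with $d(w_{k+1},t_k)^2$ on the left. Advancing the time adds $O(\varepsilon d_k+\varepsilon^2)$. ■

Call $w_0$ *regular* if iteration (2) with the fixed pencil $(A(0),B(0))$ converges to $\pm e^{\ell_0/2}v(0)$ for some finite $\ell_0\ge b(0)$.

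Convergence of the direction is stated in [1, Theorem 4]. We also need convergence of the norm. In addition, the infinite products in (45) and (56) of [1] have factors $1-O(k^{-2})$ and do not vanish. We therefore give an independent proof.

**Lemma 2:** Almost every $w_0$ is regular.

*Proof:* Fix the pencil, take $\sigma=0$, and let $z_i(k)=v_i^TBw_k$. Assume $z_1(0)\ne0$. Each step multiplies $z_i$ by $1+(\lambda_i/\rho-1)/s_k$. Thus $z_1$ keeps its sign, and both $|z_1|$ and $s_k$ are nondecreasing. Once $s_k\ge1$, (12) and (13) give
$$s_{k+1}-s_k\le C\tau_k/s_k\le C(\tau_k-\tau_{k+1}).$$
Hence $s_k$ has a finite limit $s_\infty$. The multiplier of $z_1$ then tends to one, so $\rho\to\lambda_1$ and $w_k\to\pm\sqrt{s_\infty}\,v$.

Each $z_n(k)$ is a rational function of $w_0$. It is not identically zero, since all multipliers are positive when $s_0\ge1$. So for almost every $w_0$, no $z_n(k)$ vanishes. As $z_n(k)\to0$, its limiting multiplier $1-2e^{b(0)}/s_\infty$ is at least $-1$. ■

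**Lemma 3:** Suppose that the eigenline is not constant, and put
$$c_0=\tfrac12\min_{w\ne0}\int_0^1d(w,t)\,dt>0 .$$
There are constants $\chi,M>0$ such that
$$\varepsilon\sum_{j=k+1}^{k+N}d_j\ge c_0\tag{14}$$
whenever $\sum_{j=k}^{k+N-1}\|g_j\|_{t_j}/\sqrt{s_j}\le\chi$, and in particular whenever $s_k\ge MN$.

*Proof:* During these steps the direction moves by at most $C\chi$. The left side of (14) is therefore $\int_0^1d(w_k,t)\,dt+O(\chi+\varepsilon)$. If $s_k\ge MN$, then (8) gives $s_j\ge cMN$ throughout the period, and (7) bounds the sum of the relative steps by $C/M$. ■

**Theorem 2:** Let $\sigma=0$. Suppose that $A$ or $B$ is constant, but the eigenline is not. Then, for every $w_0\ne0$,
$$\liminf_{m\to\infty}\frac1m\sum_{k=1}^md_k\ge c_0 .$$

*Proof:* Let $S$ be the constant matrix. We have $w_k^TB_kg_k=0$, and (12) gives $w_k^TA_kg_k=\sum_i(\lambda_i-\rho)^2u_i^2/\rho\ge0$. Hence
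$$w_{k+1}^TSw_{k+1}-w_k^TSw_k\ge g_k^TSg_k .$$
If $w_k^TSw_k$ is bounded, then $g_k\to0$ while $s_k$ stays away from zero. Otherwise $s_k\to\infty$, and (7) applies. In both cases $\|g_k\|_{t_k}/\sqrt{s_k}\to0$, so (14) holds for all large $k$. ■

Thus the noise-free algorithm can track a moving eigenline indefinitely only if both matrices move.

## IV. Dynamic Behavior of the Weight Norm

### A. Analysis Preliminary

In this section, Condition R holds and $w_0$ is regular. By (11), the eigenline is unstable when $q_n>2$, that is, when $\log s_k<b(t_k)$. We show that $\log s_k$ follows $\ell_0+h$, reflected at the barrier $b$ in the sense of Skorokhod [16]:
$$\ell(t)=\ell_0+h(t)+L(t),\qquad L(t)=\max_{0\le r\le t}\,[\,b(r)-\ell_0-h(r)\,]_+ .\tag{15}$$
The idea that oscillations enforce such a stability constraint comes from [9], [10].

Put $f=h-b$ and $Y=\ell-b\ge0$. Then
$$Y(t)=\max\Big\{Y(0)+f(t)-f(0),\ \max_{0\le r\le t}\big(f(t)-f(r)\big)\Big\},\tag{16}$$
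$$f(t)-f(r)\le C+H(t-r).\tag{17}$$
Fix a finite horizon $T>0$. If $H<0$, we also allow $T=\infty$. In either case $\ell$ is bounded on $[0,T]$. Define
$$s_+=\exp\Big(1+\sup_{[0,T]}\ell\Big),\qquad q=\delta/s_+,\qquad K=\sqrt{4+36/q^2}.$$

Let $\eta>0$ be sufficiently small, and put $y_k=\log s_k-b(t_k)$. By regularity and continuity, there is $k_0$, independent of $N$, such that
$$d_{k_0}\le\eta,\qquad|y_{k_0}-Y(0)|\le\eta/2$$
for all large $N$ and all perturbations. We take $N$ so large that $(k_0+1)\varepsilon\le\eta^3$. Constants may now depend on $w_0$, $T$ and the noise law, but not on $\eta$ unless this is stated.

Let $k_1\le\infty$ be the first $k\ge k_0$ at which $y_k<-\eta$ or $s_k>s_+$. For $k_0\le k<k_1$ and $i\ge2$, we have $q\le q_i\le2e^{-y_k}\le2e^\eta$. Also, by (8),
$$y_{k+1}-y_k=p_k+O(\varepsilon).\tag{18}$$

### B. Behavior Near the Barrier

**Lemma 4:** For $k_0\le k\le k_1$, it holds that $d_k\le K\eta$.

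*Proof:* We use induction. Suppose that $k<k_1$ and that the bound holds up to $k$. Note that $(2e^{\pm\eta}-1)^2=1\pm4\eta+O(\eta^2)$. Applying Young's inequality to the term $\varepsilon d_k$ in (10) and (11), we get
$$d_{k+1}^2\le(1+5\eta)d_k^2+C\varepsilon^2/\eta,\tag{19}$$
$$d_{k+1}^2\le(1-2\eta)d_k^2+C\varepsilon^2/\eta\quad\text{if }y_k\ge\eta,\tag{20}$$
$$\tfrac34q^2d_k^2-C\varepsilon^2\le p_k\le C(d_k^2+\varepsilon^2).\tag{21}$$
In particular, $y_{k+1}\le y_k+\eta$. If $d_k<\eta$, then $d_{k+1}\le2\eta$, as required.

If $d_k\ge\eta$, then
$$d_{k+1}^2-d_k^2\le6\eta d_k^2,\qquad y_{k+1}-y_k\ge\tfrac12q^2d_k^2,$$
and $d_{k+1}\le d_k$ when $y_k\ge\eta$. Considering $y_k<\eta$ and $y_k\ge\eta$ separately, we see that
$$W_k=d_k^2-12\eta q^{-2}\min\{y_k,2\eta\}$$
does not increase at such a step. Let $j\ge k_0$ be minimal such that $d_j,\dots,d_k\ge\eta$. Then $d_j\le2\eta$, $y_j\ge-\eta$ and $W_{k+1}\le W_j$. Hence $d_{k+1}^2\le4\eta^2+36\eta^2/q^2$. ■

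The next lemma shows that the barrier is rarely crossed. Noise is known to suppress delayed loss of stability in continuous time [17]. Our proof compares two orbits, as in the saddle-escape argument of [18].

**Lemma 5:** There is $c_\eta>0$ such that, for large $N$ and every $k$,
$$\Pr\{k_1=k,\ y_k<-\eta\}\le e^{-2c_\eta N}.$$

*Proof:* Constants in this proof may depend on $\eta$. Let $m=\lfloor\beta N\rfloor$, where $\beta>0$ is small, and let $\bar w(t)=e^{(b(t)-\eta)/2}v(t)$.

On the stated event, (18) gives $k-m\ge k_0$. For $k-m\le j<k$, it also gives
$$-\eta\le y_j\le-\eta+C\beta,\qquad p_j\le C\beta .$$
By (21), $d_j^2\le C\beta$. Thus all these $w_j$ lie within $C\sqrt\beta$ of $\pm\bar w(t_k)$. The sign is common, since their increments are $O(\sqrt\beta)$. We now bound the probability of such a stay.

Fix $t_*$ and $w_*=\pm\bar w(t_*)$, and use the metric $B(t_*)$. The derivative $J$ of (2) at $w_*$, for the pencil at $t_*$, is self-adjoint. Its eigenvalues are
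$$1-(1-\lambda_i/\lambda_1)/\|w_*\|_{t_*}^2,\qquad i=1,\dots,n .$$
They lie in $[-\mu,1]$, and the last equals $-\mu$, where $\mu=2e^\eta-1>1$. Let $P$ be the orthogonal projection onto the eigenspace of $-\mu$. Let $\nu\in[1,\mu)$ be the norm of $J$ on $\ker P$, and put $\kappa=(\mu-\nu)/5$.

Choose $a>0$ so small that, for large $N$, the map of step $j$ has derivative within $\kappa$ of $J$ on the ball $\mathcal B$ of radius $a$ about $w_*$, whenever $|t_j-t_*|<a$ modulo one. Suppose that two points of $\mathcal B$ have difference $\zeta$ in the cone $\|(I-P)\zeta\|\le\|P\zeta\|$. The difference $\zeta'$ of their images satisfies
$$\|P\zeta'\|\ge(\mu-2\kappa)\|P\zeta\|,\qquad\|(I-P)\zeta'\|\le(\nu+2\kappa)\|P\zeta\| .$$
So the cone is preserved and $P\zeta$ grows geometrically. If both orbits remain in $\mathcal B$ for $m-2$ such steps, then $\|\zeta\|\le Ce^{-cm}$.

Set $j=k-m$ and condition on all perturbations except $E_j$. This fixes $w=w_j$, which we assume lies in $\mathcal B$. Define
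$$\xi=v_n(t_*)-\frac{w^TB_jv_n(t_*)}{s_j}\,w,\qquad D=B_j(\xi w^T+w\xi^T)B_j .$$
For small $a$, the vector $\xi$ lies in the cone and has norm at least $1/2$. Since $w^TDw=0$ and $B_j^{-1}Dw=s_j\xi$, replacing $E_j$ by $E_j+xD$ moves $w_{j+1}$ by exactly
$$x\sigma s_j\,\xi/(w^TA_jw).$$
Consider the set of $E_j$ in the unit ball for which $w_{j+1},\dots,w_{k-1}\in\mathcal B$. It meets every line parallel to $D$ in a set of diameter at most $Ce^{-cm}/\sigma$. By Fubini's theorem and the density bound, its probability is at most $Ce^{-cm}/\sigma$.

The points $(t\bmod1,\pm\bar w(t))$ form a compact set. Cover it by finitely many of the above neighborhoods, with their radii halved. For small $\beta$, the stay described at the start lies in one of the full neighborhoods, determined by $k$ and the sign. The probability is therefore at most $Ce^{-c\beta N}/\sigma$, uniformly in $k$. Condition R completes the proof. ■

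### C. Evolution of the Norm and the Error

**Theorem 3:** Assume Condition R, let $w_0$ be regular, and let $T$ be as above. For every sufficiently small $\eta$ and all large $N$, the following holds with probability at least $1-e^{-c_\eta N}$. For all $k_0\le k\le\min\{TN,e^{c_\eta N}\}$,
$$d_k\le C\eta,\qquad|\log s_k-\ell(t_k)|\le C\eta,\tag{22}$$
and, if also $k_0\le j\le k\le j+N$,
$$\Big|\sum_{m=j}^{k-1}d_m^2-\frac{L(t_k)-L(t_j)}4\Big|\le C\eta.\tag{23}$$

*Proof:* For $k_0\le j\le k\le\min\{k_1,TN\}$, Lemma 4 and (8) give
$$y_k-y_j=f(t_k)-f(t_j)+\sum_{m=j}^{k-1}p_m+O\big(\eta(t_k-t_j)\big).\tag{24}$$

First we bound $y_k$ from below. Let $r$ attain the maximum in (16) at $t=t_k$, with $r=0$ if the first term is the largest. Then $t_k-r\le C$, either because $T$ is finite or by (17) and $Y\ge0$. Choose $j\in[k_0,k]$ with $|t_j-r|\le\eta$, taking $j=k_0$ when $r=0$. We have $y_j\ge-2\eta$, $y_{k_0}\ge Y(0)-\eta$ and $p_m\ge0$. Hence (24) gives $y_k\ge Y(t_k)-C\eta$.

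For the upper bound, we may assume $y_k\ge\eta$. Let $j\ge k_0$ be minimal such that $y_j,\dots,y_k\ge\eta$. Either $j=k_0$ or $y_j\le2\eta$, so (16) gives
$$y_j+f(t_k)-f(t_j)\le Y(t_k)+C\eta .$$
Summing (20) and using (21), we obtain
$$\sum_{m=j}^{k-1}p_m\le C\eta+C\varepsilon^2(k-j)/\eta^2\le C\eta(1+t_k-t_j).$$
If $T=\infty$, then (17), (24) and $y_k>0$ force $t_k-t_j\le C$ for small $\eta$. For finite $T$ this is automatic. Thus $y_k\le Y(t_k)+C\eta$.

We have proved (22) up to $\min\{k_1,TN\}$. In particular $s_k\le s_+$ there, so $k_1\le TN$ requires $y_{k_1}<-\eta$. By Lemma 5 and a union bound, such an exit occurs by step $e^{c_\eta N}$ with probability at most $e^{-c_\eta N}$. This proves (22).

Now let $k-j\le N$. By (15), (22) and (24),
$$\sum_{m=j}^{k-1}p_m=L(t_k)-L(t_j)+O(\eta).\tag{25}$$
Since $L$ is Lipschitz, (21) gives $\sum d_m^2\le C$ over this range. Consequently $\sum\omega_m=O(\eta)$. For $x\in[q,2e^\eta]$, checking $x\le2$ and $x>2$ separately shows that
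$$|4-x^2|\le(4/q)\,x(2-x)+C\eta .$$
Apply this with $x=q_i$, multiply by $u_i^2$, and sum over $i\ge2$. By (10) and (11),
$$|4d_m^2-p_m|\le(4/q)(d_m^2-d_{m+1}^2)+C\eta d_m^2+C\omega_m .$$
The right side sums to $O(\eta)$. Together with (25), this proves (23). ■

## V. Tracking Characteristic Analysis

For a tolerance $\theta>0$, define the lifetime
$$k_\theta=\inf\{k\ge N:\ d_k>\theta\}.$$
The first cycle is excluded to allow for acquisition. By Theorem 1, a generic loop falls into one of two cases.

*Case 1:* $H<0$.

*Case 2:* $H>0$.

### A. Tracking Analysis in Case 1

**Theorem 4:** Suppose that $H<0$, Condition R holds, and $w_0$ is regular. For every $\theta>0$ there are $c>0$ and $j_0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. We have $k_\theta>e^{cN}$, and
$$\Big|\sum_{k=jN}^{(j+1)N-1}d_k^2-\frac{|H|}4\Big|\le\theta\tag{26}$$
for every integer $j\ge j_0$ with $(j+1)N\le e^{cN}$.

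*Proof:* Apply Theorem 3 with $T=\infty$ and $C\eta\le\theta$. The lifetime bound follows from (22).

For large $t$, the first term in (16) is negative. Moreover, replacing $r$ by $r+1$ increases $f(t)-f(r)$ by $|H|$. Hence, for large $t$,
$$Y(t)=\max_{t-1\le r\le t}\big(f(t)-f(r)\big),$$
which is periodic. By (15), $L(t+1)-L(t)=|H|$ for these $t$. Now (23) gives (26). ■

### B. Tracking Analysis in Case 2

**Theorem 5:** Suppose that $H>0$.

1) There are $c>0$ and $N_0$, depending only on the loop, such that
$$\liminf_{m\to\infty}\frac1m\sum_{k=1}^md_k\ge c\tag{27}$$
for all $N\ge N_0$, all $w_0\ne0$, and all perturbations allowed in (4), including $\sigma=0$.

2) Assume also Condition R, and let $w_0$ be regular. For every sufficiently small $\theta>0$ there are $c,C>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,
$$\Big|\frac{k_\theta}N-\frac{\log N}H\Big|\le C.\tag{28}$$

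*Proof:* By Theorem 1 the eigenline moves, so Lemma 3 applies.

1) Put
$$\bar d_j=\varepsilon\sum_{k=jN+1}^{(j+1)N}d_k,\qquad Z_j=\min\{\log s_{jN},\ \log(MN)+H\}.$$
If $s_{jN}\le MN$, then (8) gives $Z_{j+1}-Z_j\ge H-C(\bar d_j+\varepsilon)$. Otherwise it gives $Z_{j+1}-Z_j\ge-C(\bar d_j+\varepsilon)$, while $\bar d_j\ge c_0$ by Lemma 3. In both cases,
$$Z_{j+1}-Z_j\ge H-C\varepsilon-(C+H/c_0)\,\bar d_j .$$
Since $Z_j$ is bounded above, averaging over $j$ proves (27).

2) Take $\theta<\min\{1/2,c_0\}$ so small that (8) gives, for some $C_1>0$,
$$\log s_k\ge\log s_j+\tfrac H2(t_k-t_j)-C_1\qquad(N\le j\le k<k_\theta).\tag{29}$$
Since $\ell\ge\ell_0+h$, there is an integer $T\ge2$ with $\ell\ge C_1+1$ on $[T-1,T]$. Put $k_2=TN$. By Theorem 3, with probability at least $1-e^{-cN}$, we have $k_\theta>k_2$ and $e^{C_1}\le s_k\le C$ for $k_2-N\le k\le k_2$. We work on this event. Iterating (9) over that period gives $d_{k_2}\le C\varepsilon$.

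Let $k_2\le k<k_\theta$. By (29), we have $1\le s_j\le e^{C_1}s_k$ for $k_2\le j\le k$, and also $\sum_{j=k_2}^ks_j\le CNs_k$. Iterating (9) and then using (7), we get
$$d_k\le C\varepsilon s_k,\qquad p_k\le C\varepsilon^2.\tag{30}$$
Summing (8) now yields
$$|\log s_k-Ht_k|\le C(1+\varepsilon s_k+\varepsilon t_k).\tag{31}$$

Let $k_3$ be the first $k\ge k_2$ such that $s_k\ge MN$ or $k=k_\theta-1$. It is finite by (29). By (8) and (30), each step from $k_2$ to $k_3$ changes $\log s_k$ by $O(\varepsilon)$, so $s_{k_3}\le2MN$. If $k_3=k_\theta-1$, then (9) and (30) give $\theta<C\varepsilon s_{k_3}$. In either case $cN\le s_{k_3}\le CN$, and (31) gives
$$Ht_{k_3}=\log N+O(1).$$
Finally, $k_3<k_\theta\le k_3+N$, by the definition of $k_3$ and Lemma 3. ■

### C. Analysis Conclusions and Remarks

Regularity of $w_0$ depends only on the pencil at $t=0$. Lemma 2 and Theorems 1, 4 and 5 therefore combine as follows.

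**Theorem 6:** Assume Condition R. For every loop in an open dense set, almost every $w_0$, every sufficiently small $\theta$, and all large $N$, the following holds with probability at least $1-e^{-cN}$. One orientation of the loop is tracked for at least $e^{cN}$ iterations, while the other is lost after $|H|^{-1}\log N+O(1)$ cycles.

*Remark 1:* The limit $|H|/4$ in (26) has no further dependence on the dimension, the eigenvalues or the noise level. The root-mean-square error is thus asymptotic to $\sqrt{|H|/(4N)}$. If $w_k$ is instead rescaled so that $s_k=1$, then (2) becomes the power method, and (9) gives an error of $O(1/N)$ after acquisition, in both orientations. The failure in Case 2 and the larger error in Case 1 both come from leaving the norm free.

*Remark 2:* The results concern real, explicitly given pencils. They do not cover the sampling errors of the online version in [1] with a fixed forgetting factor. When $H=0$ and both matrices move, Theorem 3 applies over any fixed number of cycles, but we do not determine the long-run behavior.

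## VI. A Rotating Example

Let $U(t)$ be the counterclockwise rotation of the plane by the angle $\pi t$, and take
$$A(t)=U\begin{bmatrix}2&2\\2&3\end{bmatrix}U^T,\qquad B(t)=U\begin{bmatrix}1&1\\1&2\end{bmatrix}U^T.\tag{32}$$
This is a fixed scene viewed from a rotating frame, and one cycle is a half-turn. The eigenvalues are constant, with $\lambda_1=2$ and $\lambda_2=1$. Since $v=U[1,0]^T$ and $\dot v=\pi U[0,1]^T$, we have $v^TB\dot v=\pi$ and $H=-2\pi$.

Under the assumptions of Theorem 4, the squared norm settles near $1/4$, and the squared errors add up to approximately $\pi/2$ per half-turn for an exponentially long time. For clockwise rotation, tracking ends after $(\log N)/(2\pi)+O(1)$ half-turns. Slowing that rotation by a factor $e^{2\pi}\approx535$ adds only one half-turn to the leading term.

The example also shows that Theorem 3 fails for $\sigma=0$. Append to (32) an uncoupled third coordinate with $A_{33}=1/2$ and $B_{33}=1$, so that $e^b=3/8$. Take a regular $w_0$ with $s_0\ge1$, and let $t_*>0$ be the time at which $\ell$ reaches $b$.

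Suppose that (22) held for small $\eta$ on $[0,t_*+1]$. After step $k_0$, the multiplier of the third coordinate would have modulus at most $1-c$ up to time $t_*/2$, and at most $1+C\eta$ afterward. That coordinate would thus be exponentially small on $[t_*/2,t_*+1]$. Since $q\le q_2\le4/3+O(\eta)$, (11) would then give $d_k=O(\varepsilon)$ on $[t_*,t_*+1]$. This contradicts (23), because $L$ increases by $2\pi$ on that interval.

## VII. Conclusion

For a slowly cycling pencil, the hidden learning rate of (2) is governed by the holonomy $H$. Under very small random errors, a negative $H$ sustains tracking for an exponentially long time, with squared error $|H|/4$ per cycle in the slow limit. A positive $H$ ends tracking after logarithmically many cycles. For a generic loop, the outcome therefore depends on the order in which the same pencils are presented.

It remains to classify the loops with $H=0$ in which both matrices move, to describe Case 1 without noise, and to treat complex pencils estimated from samples.
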